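# Certified Spending: Sharp Regret for Online Testing under an Anytime Local-FDR Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter sees $T$ hypotheses in sequence and must keep the local false discovery rate below $\alpha$ after every round. How many discoveries are lost compared with an experimenter who sees the whole stream in advance? Ao, Chen, Simchi-Levi and Zhu proved regret $O(\sqrt T)$ in general and $O(\log^2T)$ for discrete laws, leaving the true rates for fixed laws undetermined. We attach one gated random walk and one test supermartingale to each score threshold, and show that regret splits into a nonnegative charge per threshold. We then prove:

(i) For degenerate discrete laws, the optimal regret is an explicit multiple of $\log T$, up to an additive constant.

(ii) For smooth laws it is $\gamma\log T+O(1)$, with $\gamma$ explicit. If the law must be learned, the local minimax coefficient is $3\gamma/2$.

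(iii) For critical continuous laws it is polynomial, and every exponent in $(0,1/2)$ occurs. Uniform posteriors at $\alpha=1/2$ already give $\Theta(T^{1/4})$.

For a known law, the policies in (i) and (ii) are within $O(1)$ of the optimal dynamic program.

## 1 The Application Environment

**A motivating scenario.** A platform runs $T$ experiments in turn. Experiment $t$ ends with a posterior probability $w_t$ that its effect is null, and the platform must decide at once whether to announce a discovery. It has promised that the average of $w_t$ over its announcements, the *local FDR*, will never exceed $\alpha$. Convincing results earn room for doubtful ones, but that room cannot be borrowed from the future.

**The decision loop.** Items $(r_t,a_t)\in(0,1]\times[-1,1]$ arrive i.i.d. from a law $P$ with $P(a<0)>0$. Here $r_t$ is a reward and $a_t$ is a cost. Testing is the case $r_t=1$, $a_t=w_t-\alpha$. A policy knows $T$, may randomize, and chooses $A_t\in\{0,1\}$ after seeing item $t$.

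**The contract.** On every path the budget must satisfy
$$B_t:=-\sum_{i\le t}a_iA_i\ge0\qquad\text{for all }t\le T.$$
Let $\mathrm{OPT}$ be the largest total reward attainable in hindsight under the same $T$ constraints. The regret of a policy is $\mathrm{Reg}_T=\mathbb E[\mathrm{OPT}-\sum_tr_tA_t]$. We write $\mathrm{Reg}_T^\star$ for its infimum over policies that know $P$.

**The open problem.** This formulation is due to Ao et al. [1]. Their $\Omega(\sqrt T)$ lower bound uses laws that change with $T$. For a fixed discrete law, their $O(\log^2T)$ bound has, to our knowledge, no matching lower bound. For continuous laws they propose a heuristic buffer policy. We determine $\mathrm{Reg}_T^\star$ for fixed laws of both kinds.

**Contributions.**

1. A decomposition of regret over thresholds, valid for every law (Theorem 5.1).
2. The optimal regret up to $O(1)$ for degenerate discrete laws and for smooth laws (Theorems 5.2 and 5.3).
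3. The exact leading cost of learning a smooth law, attained without tuning (Theorem 5.4).
4. Matching polynomial bounds for critical laws (Theorem 5.5).

## 2 Why the Anytime Constraint Matters in This Setting

**The budget can run out repeatedly.** The threshold that is best on average makes the budget a driftless walk. Such a walk sets about $\sqrt T$ new lows. A clairvoyant covers each shortfall by dropping a marginal item beforehand. An online policy with an empty budget has to drop whatever arrives next.

**A reserve has its own cost.** Holding a reserve prevents forced rejections. However, the reserve held at the last low was built from rejections that the clairvoyant never makes. The theorems below quantify this trade-off.

## 3 Related Work via Budget, Law and Regret

### 3.1 Earlier guarantees

Error budgets that discoveries replenish go back to Foster and Stine [6]. Gang, Sun and Wang [7] use them for the local FDR. The table sorts regret guarantees by how the budget arrives and by the law.

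| Work | Budget | Law | Regret |
|---|---|---|---|
| Vera–Banerjee [17] | given upfront | discrete | $O(1)$ |
| Lueker [14], Arlotto–Xie [2], Bray [3] | given upfront | smooth | logarithmic |
| Kumar–Kleinberg [11] | replenished | nondegenerate arms | $O(1)$ |
| Chen et al. [4] | replenished, several resources | nondegenerate | polylogarithmic |
| Ao et al. [1] | replenished | general / discrete | $O(\sqrt T)$ / $O(\log^2T)$ |
| **This paper** | replenished | degenerate discrete | $\frac{\kappa_j}{2\theta}\log T+O(1)$ |
| | | smooth | $\gamma\log T+O(1)$ |
| | | critical | $\Theta(T^{\beta/(2\beta+2)})$ |

Chen et al. also prove a square-root lower bound for degenerate instances of their model.

### 3.2 Ideas we borrow

We state Rule S in the form used by Conformal Selective Acting, by Khosravi and Huo [10]. They keep a test supermartingale on the gated excess-risk increment of each threshold, and act at the largest certified threshold. Their supermartingales accumulate past verifier outcomes. Ours run over future costs, with the budget playing the role of log-evidence.

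Exponential martingales for ruin probabilities are classical and go back to Lundberg. Logarithmic reserves appear in [1, 11]. Lifshits and Nikitin [12] show that keeping a curve above a Wiener path takes logarithmic energy, both offline and adaptively. Liu [13] studies a related control problem: the excess size of conformal sets under a hard miscoverage budget. Our smooth-case potential comes from the classical Brownian excursion, and our hindsight construction adapts the Moore–Hodgson scheduling rule [15].

## 4 Method: Certified Spending

### 4.1 Preliminaries

The *score* of an item is $s=a/r$. Accepting an item with $a\le0$ never hurts, so we assume that all policies do so. *Gate* $q\ge0$ accepts the items with $s\le q$. Define
$$X_t(q)=a_t\mathbf 1\{s_t\le q\},\quad \mu(q)=\mathbb EX(q),\quad S_t(q)=\sum_{i\le t}X_i(q),\quad M_T(q)=\max_{0\le t\le T}S_t(q).$$
The function $\mu$ is nondecreasing and right-continuous, with $\mu(0)<0$. We study three regimes.

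**(F) Finite and degenerate.** $P$ has finite support, with positive scores $v_1<\dots<v_J$, and $\mu(v_j)=0$ for some $j$. Put $v_0=0$, $v_{J+1}=\infty$ and $\kappa_i=1/v_i-1/v_{i+1}$. If $j\ge2$, let $\theta>0$ solve $\mathbb Ee^{\theta X(v_{j-1})}=1$. If $j=1$, put $\theta=\infty$.

**(S) Smooth.** $\mathbb Ea>0$, $\mu$ is continuous, and $\mu$ has a positive Lipschitz derivative near its root $q_\star$. Put
$$\sigma^2=\mathbb EX(q_\star)^2,\qquad m=q_\star^2\mu'(q_\star),\qquad\gamma=\sigma^2/m.$$

**(C) Critical.** $\mathbb Ea=0$, scores are at most $\bar q$, and $\mu$ is continuous with $-\mu(q)\asymp(\bar q-q)^\beta$ on $[0,\bar q]$, for some $\beta>0$.

Finite laws outside (F) have bounded regret by [11], with gates viewed as arms. Laws with $\mathbb Ea<0$ do too. Indeed, the policy that accepts whatever it can afford rejects at time $t$ only if $\sum_{i\le t}a_i>0$, which is exponentially unlikely.

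### 4.2 The test statistic: one supermartingale per gate

Given a bet $\lambda>0$ and a pace $\rho\ge0$, call gate $q$ *certified* if
$$\mathbb Ee^{\lambda(X(q)-\rho)}\le1. \tag{1}$$
Then $e^{\lambda(S_k(q)-\rho k)}$ is a test supermartingale. By Ville's inequality, the gate's spending over $k$ rounds exceeds $B+\rho k$ for some $k$ with probability at most $e^{-\lambda B}$. The certified gates form an interval containing $0$.

### 4.3 The deployment rules

Each rule chooses the gate for round $t+1$ from $B=B_t$ and $n=T-t$. If $B<1$, it uses gate $0$, so the contract holds surely. If $B\ge1$, it acts as follows.

**Rule S.** Put $Y=B+4$. Use the largest gate certified for bet $2/Y$ and pace $Y/n$:
$$q_t=\sup\{q:\mathbb Ee^{2X(q)/Y}\le e^{2/n}\}.$$
The *empirical* version replaces $\mathbb E$ by the average over the first $t$ items.

**Rule F.** Put $b=\log T/(2\theta)$. Let $\eta=\mu(v_{j+1})/2$ if $j<J$, and $\eta=1/2$ otherwise. Put $b_n=1+\min(b,\eta n/2)$. Use the first gate that applies:

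- gate $v_{j+1}$ if $j<J$ and $B\ge1+\eta n$;
- gate $v_j$ if $B\ge b_n$;
- gate $v_{j-1}$ otherwise.

Away from the end of the horizon, gate $v_j$ thus opens once the fallback gate $v_{j-1}$ is certified to fail with probability at most $T^{-1/2}$.

**Rule C.** Put $b=T^{\beta/(2\beta+2)}$ and $Y=B+K$, where $K$ is a large constant. If $Y>b+1$, accept every item. Otherwise use a gate with $\mu(q)=-2/(\beta Y)$. By Hoeffding's lemma, this gate is certified for bet $4/(\beta Y)$ and pace $0$.

## 5 Theorems and Their Implications

Constants, including those in $O(\cdot)$, depend on $P$ but not on $T$ or the policy. Logarithms are natural.

### 5.1 Accounting: one charge per threshold

**Motivation.** The benchmark is an integer program with $T$ constraints. The gated walks give it a closed form up to $O(1)$. Let $R_t(q)=\sum_{i\le t}(1-A_i)X_i(q)$ be the cost rejected inside gate $q$, and put $Z(q)=R_T(q)-M_T(q)$.

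**Theorem 5.1 (Regret decomposition).** *For every law and every policy, $Z(q)\ge0$ surely, and*
$$\mathrm{Reg}_T=\int_0^\infty\mathbb EZ(q)\,\frac{dq}{q^2}+O(1).$$
Proof in Appendix A.

**Implications.** Each gate forces the rejection of cost $M_T(q)$. A policy pays only for what it rejects beyond that amount.

### 5.2 Discrete laws: the price of a reserve

**Motivation.** With an upfront budget, discrete laws have bounded regret even when they are degenerate. The anytime constraint changes this.

**Theorem 5.2.** *Under (F),*
$$\mathrm{Reg}_T^\star=\frac{\kappa_j}{2\theta}\log T+O(1),$$
*and Rule F attains this value.* Proof in Appendix B.

**Implications.** One of the two logarithms in [1] can be removed, and for $j\ge2$ the other cannot. The same martingale $e^{\theta S_t(v_{j-1})}$ drives both bounds.

### 5.3 Smooth laws: the largest certified gate is optimal

**Motivation.** With a continuum of gates, a policy can steer the budget at a cost quadratic in the drift.

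**Theorem 5.3.** *Under (S), $\mathrm{Reg}_T^\star=\gamma\log T+O(1)$, and Rule S attains this value.* Proof in Appendix C.

**Implications.** Compare both players with the fluid relaxation, which imposes the constraint only in expectation. The proof shows that the clairvoyant loses $\frac\gamma2\log T+O(1)$ against it, and the best online policy loses $\frac{3\gamma}2\log T+O(1)$.

### 5.4 Learning: an exact surcharge

**Motivation.** The experimenter seldom knows $P$.

**Theorem 5.4.** *Assume (S).*

*(a) The empirical Rule S has $\mathrm{Reg}_T\le\frac{3\gamma}2\log T+O(1)$.*

*(b) Let $r\equiv1$ and $\epsilon>0$. There is a family $(P_h)_{|h|\le h_0}$ of laws satisfying (S), with $P_0=P$, $|dP_h/dP-1|\le\epsilon$ and $|\gamma_h-\gamma|\le\epsilon$, such that every policy not told $h$ has*
$$\sup_h\mathrm{Reg}_T(P_h)\ge\Big(\frac{3\gamma}2-\epsilon\Big)\log T-C_\epsilon.$$
Proof in Appendix C.

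**Implications.** Not knowing the law raises the leading term by exactly one half. Plugging the empirical law into (1) is locally minimax.

### 5.5 Critical laws: polynomial regret

**Motivation.** Regimes (F) and (S) are both logarithmic. Regime (C) combines the degeneracy of the first with the continuity of the second.

**Theorem 5.5.** *Under (C), $\mathrm{Reg}_T^\star=\Theta(T^{\beta/(2\beta+2)})$, and Rule C attains this order.* Proof in Appendix D.

**Implications.** No policy can extend the polylogarithmic guarantee of [1] to all continuous laws, even those with a density bounded above and below.

## 6 Worked Instances

Let $w_t$ be uniform on $[0,1]$. For $\alpha<1/2$ we have $q_\star=\alpha$, $\sigma^2=2\alpha^3/3$ and $m=\alpha^3$. For $\alpha=1/2$, (C) holds with $\beta=1$. Hence
$$\mathrm{Reg}_T^\star=\begin{cases}\frac23\log T+O(1),&\alpha<1/2,\\ \Theta(T^{1/4}),&\alpha=1/2,\\ O(1),&\alpha>1/2.\end{cases}$$

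Now let $\alpha=1/2$, and let $w_t$ equal $1/4$, $3/4$, $1$ with probabilities $3/5$, $1/5$, $1/5$. Then $j=2$, $\kappa_2=2$ and $\theta=4\log3$, so $\mathrm{Reg}_T^\star=\log T/(4\log3)+O(1)$.

## 7 Conclusion and Discussion

**Summary.** One gated walk per threshold describes the hindsight optimum. Its test supermartingale yields policies that are optimal up to an additive constant in regimes (F) and (S), and up to a constant factor in regime (C).

**Scope and limitations.** We assume one budget, i.i.d. items and a known horizon. The three regimes do not cover every law, and the remainders are not uniform near their boundaries. The leading constant in (C) remains open. The contract concerns the posteriors $w_t$, so its statistical meaning depends on their being correct.

## Appendix A. Tools and the decomposition

Throughout, $T$ is large and $n=T-t$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the first $t$ rounds, and $\Delta$ is the change from time $t$ to $t+1$. Write $\xi=\Delta B_t$ and $u=\mathbb E_t\xi$. The positive constants $c,C$ may change between lines.

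### A.1 Random-walk facts

Kac's formula [16] states that every integrable random walk satisfies $\mathbb EM_T=\sum_{k\le T}\mathbb ES_k^+/k$.

Suppose the steps are bounded, centered and not identically zero. Doob's inequality gives $\mathbb EM_T\le C\sqrt T$. Call $t\ge0$ a *record* if $S_t>S_i$ for all $0\le i<t$, and let $\tau$ be the last record up to $T$. The ladder estimates and the arcsine law [5, XII.7–8, XVIII.5] give
$$\mathbb P(t\text{ is a record})\le\frac C{\sqrt{t+1}},\quad \mathbb P_t(\tau=t)\le\frac{C\,\mathbf 1\{t\text{ is a record}\}}{\sqrt{T-t+1}},\quad\mathbb P(\tau\le T/2)\to\frac12. \tag{2}$$

Fix $q_0>0$ with $\mu(q_0)<0$, and put $d_k(q)=\mathbb ES_k(q)^+-(k\mu(q))^+$. Then
$$0\le d_k(q)\le C\sqrt k\,e^{-k\mu(q)^2/2},\qquad\int_0^{q_0}d_k(q)\frac{dq}{q^2}\le k\,\mathbb P(S_k(q_0)>0)\le ke^{-ck}. \tag{3}$$
The first bound integrates Hoeffding's inequality. The second uses $\int_s^\infty a\,q^{-2}dq=r\le1$ for $s>0$, together with
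$$S_k(q)^+\le\mathbf 1\{S_k(q_0)>0\}\sum_{i\le k}a_i\mathbf 1\{0<s_i\le q\}\qquad(q\le q_0).$$

### A.2 Proof of Theorem 5.1

The reward rejected by any selection equals $\int_0^\infty R_T(q)q^{-2}dq$. For a feasible selection,
$$R_t(q)-S_t(q)=B_t+\sum_{i\le t}a_iA_i\mathbf 1\{s_i>q\}\ge B_t\ge0. \tag{4}$$
Since $R_t(q)$ is nondecreasing in $t$, we get $Z(q)\ge0$. So every feasible selection rejects reward at least $H:=\int_0^\infty M_T(q)q^{-2}dq$. It remains to find one that rejects at most $H+O(1)$ in expectation.

Process the items in order and add each to a kept set. While that set has positive total cost, discard a kept item of highest score. Only positive-cost items are discarded, so the final set meets every prefix constraint.

Consider the last discard with score at most $q$, made in round $t$. Just before it, the kept set has positive cost and no score above $q$. Hence the cost previously discarded inside gate $q$ is less than $S_t(q)$. This gives $R_T(q)\le M_T(q)+1$, and also $S_t(q)>0$.

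It follows that the number of discards with score at most $q_0$ is at most $\sum_tt\,\mathbf 1\{S_t(q_0)>0\}$, whose mean is bounded. This number bounds the part of the rejected-reward integral below $q_0$. The part above $q_0$ is at most $H+1/q_0$. ∎

## Appendix B. Proof of Theorem 5.2

By Theorem 5.1, $\mathrm{Reg}_T=\sum_{i=1}^J\kappa_i\mathbb EZ(v_i)+O(1)$. Let $N$ count the rejections with score at most $v_{j-1}$. For $j\ge2$, put $z_t=e^{-\theta B_t}\in(0,1]$.

### B.1 Upper bound

**Step 1: gates $v_j$ and above.** Suppose $j<J$, and put $U_t=B_t-1-\eta n$. Its increments are bounded by $2$. Its drift is $-\eta$ when $U_t\ge0$ and at least $\eta$ when $U_t<0$. As in [9], for small $\epsilon>0$,
$$\mathbb E_te^{\epsilon U_{t+1}}\le(1-\epsilon\eta/2)e^{\epsilon U_t}+e^{2\epsilon},$$
and the same holds for $-U$. Thus $\mathbb EB_T\le C$. No score above $v_{j+1}$ is accepted, so (4) gives $Z(v_i)\le B_T$ for $i>j$.

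Let $\nu$ be the first time that $U_t\ge0$. The inequality for $-U$ gives $\mathbb E[e^{-\epsilon U_t};\nu\le t]\le C$. A rejection inside gate $v_j$ in round $t+1$ requires $U_t<-\eta n/2$. So the expected number of such rejections after $\nu$ is at most $\sum_nCe^{-\epsilon\eta n/2}\le C$.

Up to time $\nu$, no score above $v_j$ is accepted. At the last rejection inside gate $v_j$ up to that time, (4) gives $R_t(v_j)=S_t(v_j)+B_t\le M_T(v_j)+b+1$. Therefore
$$\mathbb EZ(v_j)\le b+C,\qquad\mathbb ER_T(v_j)\le C\sqrt T.$$
If $j=J$, the same bounds hold with $\nu=\infty$. For $i<j$ we have $Z(v_i)\le N$. It remains to show $\mathbb EN\le C$ when $j\ge2$.

**Step 2: time near the reserve.** Let $\chi(x)=e^{-\theta(x-b)}$ for $x\ge b$, and $\chi(x)=1-\theta(x-b)$ otherwise. This function is convex, decreasing and $\theta$-Lipschitz, so
$$\chi(B_{t+1})\ge\chi(B_t-X_{t+1}(v_j))-\theta\,\Delta R_t(v_j).$$
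The variable $X(v_j)$ is centered and nonconstant. Hence the first term on the right has conditional mean at least $\chi(B_t)$, and at least $(1+c)\chi(B_t)$ if $B_t\ge b+1$. Summing and using $\chi(B_T)\le\chi(0)$ gives
$$\sum_{t<T}\mathbb E[\chi(B_t);B_t\ge b+1]\le C\,\mathbb ER_T(v_j)\le C\sqrt T.$$
On this event $\chi(B_t)=\sqrt T\,z_t$. If instead $b_n\le B_t<b+1$, then $z_t\le e^{-\theta\eta n/2}$. So $\sum_{t<T}\mathbb E[z_t;B_t\ge b_n]\le C$.

**Step 3: forced rejections.** The drift of $z_t$ is at most $-c$ when $B_t<1$. It is zero when $1\le B_t<b_n$, and at most $e^\theta z_t$ otherwise. Telescoping and Step 2 give $\mathbb EN\le\sum_{t<T}\mathbb P(B_t<1)\le C$. ∎

### B.2 Lower bound

The case $j=1$ is trivial, so let $j\ge2$ and fix any policy. Let $\tau$ be the last record of $S(v_j)$. By (4), $Z(v_j)\ge B_\tau$. Ville's inequality gives $\mathbb EM_T(v_{j-1})\le1/\theta$, and positive costs are bounded away from zero. Hence, for some $c_0>0$,
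$$\mathrm{Reg}_T\ge c_0\,\mathbb EN+\kappa_j\mathbb EB_\tau-C. \tag{5}$$

For $y>0$, put $\varphi_y(z)=z-y-y\log(z/y)$ if $z\ge y$, and $\varphi_y(z)=0$ otherwise. This is convex and nondecreasing in $z$, and lies in $[0,z]$. Unless $N$ increases in round $t+1$, we have $z_{t+1}\ge z_te^{\theta X_{t+1}(v_{j-1})}$. Therefore
$$\varphi_y(z_{t+1})\ge\varphi_y\big(z_te^{\theta X_{t+1}(v_{j-1})}\big)-e^\theta\Delta N.$$
By Jensen's inequality, the first term on the right has conditional mean at least $\varphi_y(z_t)$. If $z_t\ge e^\theta y$, that mean equals $\varphi_y(z_t)+y\theta|\mu(v_{j-1})|$.

For $z\le1$ we have $|\partial_y\varphi_y(z)|\le\log^+(1/y)$, which integrates to $1$. So telescoping along any deterministic increasing sequence $y_t$ gives
$$\sum_{t<T}y_t\,\mathbb P(z_t\ge e^\theta y_t)\le C(1+\mathbb EN).$$

Take $y_t=e^{\theta k}/\sqrt{T-t}$ with real $k\ge0$. Put $b_t'=\log(T-t)/(2\theta)$ for $t<T$, and $b_T'=0$. The event $z_t\ge e^\theta y_t$ is then $b_t'-B_t\ge k+1$. By (2),
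$$\mathbb P(b_\tau'-B_\tau\ge k+1)\le Ce^{-\theta k}(1+\mathbb EN).$$
Integrating over $k\ge k_0$ yields
$$\mathbb EB_\tau\ge\mathbb Eb_\tau'-k_0-1-Ce^{-\theta k_0}(1+\mathbb EN).$$
Also by (2), $\mathbb P(\tau=t)\le C/\sqrt{(t+1)(T-t+1)}$, so $\mathbb Eb_\tau'\ge\log T/(2\theta)-C$. Choose the constant $k_0$ so that $\kappa_jCe^{-\theta k_0}\le c_0$, and substitute in (5). ∎

## Appendix C. Proofs of Theorems 5.3 and 5.4

### C.1 Prices and one-step losses

For a price $p>0$, put $A^p=\mathbf 1\{r\ge pa\}$, $G(p)=\mathbb E[aA^p]=\mu(1/p)$ and $D(p)=\mathbb E(r-pa)^+$. Then $D'=-G$. At $p_\star=1/q_\star$ we have $D'=0$ and $D''=m$, and $D''$ is Lipschitz nearby.

Let $\ell_t=(r_t-p_\star a_t)^+-A_t(r_t-p_\star a_t)\in[0,1+p_\star]$. Every policy satisfies
$$\mathbb E\sum_tr_tA_t=TD(p_\star)-\mathcal J,\qquad\mathcal J:=\mathbb E\sum_t\ell_t+p_\star\mathbb EB_T. \tag{6}$$

Given the past, the next decision is described by an acceptance probability $A(r,a)$, and $u=-\mathbb E[aA]$. Write $\ell$ for the next loss, and define
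$$L(A,p)=D(p)-\mathbb E[A(r-pa)]=\mathbb E\big[|A-A^p|\,|r-pa|\big]\ge0.$$
For small $y$ and $L=L(A,p_\star-y)$,
$$\mathbb E_t\ell+yu=L+D(p_\star)-D(p_\star-y)=L-\tfrac m2y^2+O(|y|^3), \tag{7}$$
$$|\mathbb E_t\xi^2-\sigma^2|\le\mathbb E\big[|a|\,|A-A^{p_\star}|\big]\le C(|y|+\sqrt L). \tag{8}$$
To prove (8), put $p=p_\star-y$ and split according to whether $|1/s-p|\le x$. This gives $\mathbb E[|a||A-A^p|]\le Cx+L/x$. Optimize over $x$ and add $|G(p)|\le C|y|$.

If $A$ is a gate, then
$$\mathbb E_t\ell=\frac{u^2}{2m}+O(|u|^3),\qquad|\mathbb E_t\xi^2-\sigma^2|\le|u|. \tag{9}$$
For small $u$, the first claim is (7) with $L=0$ and $u=-my+O(y^2)$. For other $u$ it follows from boundedness. The second claim is the first inequality in (8).

### C.2 The hindsight value

We claim that
$$\int_0^\infty d_k(q)\frac{dq}{q^2}=\frac\gamma2+O(k^{-1/10}).$$
By (3), the range $|\mu(q)|>\delta:=k^{-2/5}$ contributes a superpolynomially small amount. In the remaining range, $S_k(q)-S_k(q_\star)-k\mu(q)$ is centered with variance at most $k\delta$. Replacing $S_k(q)$ by $S_k(q_\star)+k\mu(q)$ therefore changes the integral by $O(\delta\sqrt{k\delta})=O(k^{-1/10})$.

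Substitute $x=k\mu(q)$, so that $q^{-2}dq=(1+O(\delta))\,dx/(km)$. Any centered $S$ with finite variance satisfies
$$\int_{\mathbb R}\big(\mathbb E(S+x)^+-x^+\big)dx=\tfrac12\mathbb ES^2.$$
For $S=S_k(q_\star)$ this equals $k\sigma^2/2$, and Hoeffding's inequality makes the range $|x|>k\delta$ negligible. The claim follows.

Also $\int_0^\infty\mu(q)^+q^{-2}dq=\mathbb E[r;s>q_\star]=\mathbb Er-D(p_\star)$. Appendix A.2 and Kac's formula now give $\mathbb E\,\mathrm{OPT}=TD(p_\star)-\frac\gamma2\log T+O(1)$. By (6),
$$\mathrm{Reg}_T=\mathcal J-\frac\gamma2\log T+O(1). \tag{10}$$

### C.3 Upper bounds for both versions of Rule S

For the empirical rule, let $\widehat{\mathbb E}$ average over the first $t\ge1$ items, and put
$$e_t=(\widehat{\mathbb E}-\mathbb E)X(q)\big|_{q=q_t},\qquad\bar e_t=t^{-1/2}+\sum_{k\ge1}\frac1{k!}\sup_q\big|(\widehat{\mathbb E}-\mathbb E)X(q)^k\big|.$$
Here $q_t$ is the deployed gate, and $e_0=0$, $\bar e_0=1$. Symmetrization, sorting by score and Doob's inequality give $\|\bar e_t\|_4\le C/\sqrt{t+1}$. For a known law, put $e_t=\bar e_t=0$.

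Let $W=Y/n$ and $\zeta=1/Y+W+\bar e_t$. Let $\nu$ be the first time that $W>\mathbb Ea/2$. Before $\nu$ we have $W\le1/2$, and so $n\ge8$. It follows that $Y_\nu\le T-\nu$.

**Step 1: the budget avoids zero.** For $|z|\le1/4$,
$$(1-z)^{-1/2}\le1+\tfrac14(e^{2z}-1)-cz^2.$$
Indeed, both sides agree to first order at $0$, and $e^{2z}>\frac34(1-z)^{-5/2}$ on this interval. To check the latter, note that the logarithm of the ratio is concave and is positive at both endpoints.

Apply this with $z=X_{t+1}(q_t)/Y$. Certification and continuity of $\mu$ give $\mathbb E_te^{2z}\le e^{2/n}+2\bar e_t/Y$. Also $\mathbb E_tz^2\ge\mathbb EX(0)^2/Y^2$. By Young's inequality,
$$\mathbb E_t\Delta Y^{-1/2}\le Y^{-1/2}\Big(\frac Cn+\frac{C\bar e_t}Y-\frac c{Y^2}\Big)\le-c'Y^{-5/2}+Cn^{-5/4}+C\bar e_t^{5/2}.$$
Hence $\sum_{t<T}\mathbb EY_t^{-5/2}\le C$.

**Step 2: the drift.** For $t<\nu$,
$$u=\frac{\sigma^2}Y-W+e_t+O\Big(\frac\zeta Y+\bar e_t^2\Big). \tag{11}$$
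This is trivial if $B_t<1$. If every gate is certified, Jensen's inequality forces $\bar e_t\ge\mathbb Ea/2$, and it is again trivial.

Otherwise the constraint defining $q_t$ is tight. In the empirical case it is tight up to one jump of size $O(1/(tY))$, since positive scores are almost surely distinct. Expanding the exponentials, and reading $\widehat{\mathbb E}$ as $\mathbb E$ for a known law,
$$-u+e_t+\widehat{\mathbb E}X(q_t)^2/Y=W+O(\zeta/Y+\bar e_t^2).$$
This shows $u=O(\zeta)$. Then $\widehat{\mathbb E}X(q_t)^2=\sigma^2+O(\zeta)$ by (9), which proves (11).

**Step 3: the budget is spent in time.** Before $\nu$ we have $\Delta W=(\xi+W)/(n-1)$ and $W\ge1/n$. By (11), $|u+W|\le C(1/Y+\bar e_t)$. Therefore
$$\mathbb E_t\Delta(W^4)\le CW^2/n^2+CW^3\bar e_t/n.$$
Fix $t<T$ and put $x=\max_{i\le t}\|W_{i\wedge\nu}\|_4$. Sum the last display, using Hölder's inequality and $\sum_{i<t}(i+1)^{-1/2}(T-i)^{-1}\le C/\sqrt n$. This gives
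$$x^4\le C\big(n^{-2}+x^2/n+x^3/\sqrt n\big).$$
So $x\le C/\sqrt n$, and $\mathbb P(\nu\le t)\le C/n^2$. Together with Step 1,
$$\mathbb E[T-\nu]\le C,\qquad\mathbb E\sum_{t<\nu}\zeta_t^{5/2}\le C. \tag{12}$$

**Step 4: the potential.** Let
$$V=\frac{3\gamma}2\log n-\gamma\log Y+\frac{Y^2}{2mn}.$$
Since $1/n=W/Y\le\zeta^2$, Taylor expansion and (9) give, before $\nu$,
$$\mathbb E_t\Delta V=-\frac{3\gamma}{2n}-\gamma\Big(\frac uY-\frac{\sigma^2}{2Y^2}\Big)+\frac{W^2+2Wu+\sigma^2/n}{2m}+O(\zeta^3).$$
Add (9), complete the square, and use (11):
$$\mathbb E_t[\ell+\Delta V]=\frac{(u-\sigma^2/Y+W)^2}{2m}+O(\zeta^3)=\frac{e_t^2}{2m}+O(\zeta^3).$$
We have $V_0=\frac{3\gamma}2\log T+O(1)$ and $V_\nu\ge0$. The losses after $\nu$ and the final budget total at most $C(T-\nu)$. Since $\zeta$ is bounded before $\nu$, (12) yields
$$\mathcal J\le\frac{3\gamma}2\log T+\frac1{2m}\mathbb E\sum_{t<\nu}e_t^2+C. \tag{13}$$
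With (10), this proves the upper bound in Theorem 5.3.

**Step 5: the estimation error.** Put $e_t^\star=\widehat{\mathbb E}X(q_\star)$. Then $\mathbb E(e_t^\star)^2=\sigma^2/t$ and $e_t^2\le(e_t^\star)^2+2\bar e_t|e_t-e_t^\star|$.

Apply the maximal inequality above to $X(q)-X(q_\star)$, over the range $|\mu(q)|\le t^{-1/5}$. It bounds the $L^2$ norm of the largest deviation by $Ct^{-3/5}$. Hence
$$\mathbb E\big[\bar e_t|e_t-e_t^\star|;\,|u|\le t^{-1/5}\big]\le Ct^{-11/10}.$$
If $|u|>t^{-1/5}$, Young's inequality gives
$$\bar e_t|e_t-e_t^\star|\le2\bar e_t^2t^{1/10}|u|^{1/2}\le C|u|^{5/2}+Ct^{1/8}\bar e_t^{5/2}.$$
By (12), these terms have a bounded expected sum before $\nu$. Thus $\mathbb E\sum_{t<\nu}e_t^2\le\sigma^2\log T+C$. Now (10) and (13) prove Theorem 5.4(a). ∎

### C.4 Lower bound for a known law

Fix any policy and $\epsilon\in(0,1)$. We choose a small $\omega>0$ and then a large $K$. Put
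$$Y=B_t+K,\qquad\bar n=n+K^2,\qquad x=Y/\bar n,\qquad\bar x=\min(x,\omega).$$
Let $\phi(x)=x^2/(2m)-x^{5/2}$ on $[0,\omega]$, continued along its tangent beyond $\omega$. Define
$$F(Y)=-\gamma\log Y-Y^{-1/2},\qquad\Phi=\frac{3\gamma}2\log\bar n+F(Y)+\bar n\phi(x).$$
The two fractional powers will absorb the discretization errors. Write $\mathcal E$ for any term bounded in absolute value by
$$C(Y^{-3}+\bar x^3)+C_\omega\frac{Y^{-1/2}+\bar x^{1/2}}{\bar n}.$$
Here $C$ does not depend on $\omega$ or $K$, and $C_\omega$ does not depend on $K$. Both may depend on $\epsilon$. Since $x\ge1/\bar n$, the quantity $\bar n^{-3/2}$ is such a term.

We have $\Delta x=(\xi+x)/(\bar n-1)$, and
$$\Delta(\bar n\phi(x))=\phi'\xi+(x\phi'-\phi)+\frac{\xi^2}{2m\bar n}+\mathcal E.$$
For $x<\omega/2$ this holds because $\phi''=1/m+O(\sqrt x)$ along the step. For $x\ge\omega/2$ the second-order remainder is $O(1/\bar n)$, and it vanishes once $x\ge2\omega$. In that range $1/\bar n$ is itself of type $\mathcal E$.

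Put $y_t=F'(Y)+\phi'(x)=O(1/Y+\bar x)$ and $Q=F''(Y)+1/(m\bar n)=O(Y^{-2}+1/\bar n)$. Then
$$\Delta\Phi=y_t\xi+\frac Q2\xi^2+(x\phi'-\phi)-\frac{3\gamma}{2\bar n}+\mathcal E.$$
Let $L_t=L(A,p_\star-y_t)$. Apply (7), (8) and $C|Q|\sqrt{L_t}\le\epsilon L_t+C'Q^2/\epsilon$. The terms $|y_t|^3$, $|Qy_t|$ and $Q^2$ are of type $\mathcal E$, so
$$\mathbb E_t[\ell+\Delta\Phi]\ge(1-\epsilon)L_t+\Big[\frac{\sigma^2}2F''-\frac m2F'^2\Big]+\Big[x\phi'-\phi-\frac m2\phi'^2\Big]+\Big[-mF'\phi'-\frac\gamma{\bar n}\Big]+\mathcal E.$$

The three brackets are as follows.

- The first equals $\frac{\sigma^2}8Y^{-5/2}+O(Y^{-3})$.
- The second equals $\bar x^{5/2}+O(\bar x^3)$.
- The third is of type $\mathcal E$. For $x\le\omega$, this is because $-mF'\phi'=(\gamma/\bar n)(1+O(Y^{-1/2}+\sqrt x))$. For $x>\omega$, the bracket is $O(1/\bar n)$.

For small $\omega$ and large $K$, half of the two $5/2$-power terms absorbs the cubic errors. By Young's inequality, the other half absorbs the remaining errors up to $C\bar n^{-5/4}$, which is summable.

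Initially $\Phi\ge\frac{3\gamma}2\log T-C$. At time $T$ we have $\Phi\le C+(\omega/m)B_T\le C+p_\star B_T$. Summing gives
$$\mathcal J\ge\frac{3\gamma}2\log T+(1-\epsilon)\sum_{t<T}\mathbb EL_t-C_\epsilon. \tag{14}$$
Since $L_t\ge0$, (10) completes the proof of Theorem 5.3. ∎

### C.5 Lower bound for an unknown law

Approximate $X(q_\star)/\sigma^2$ in $L^2(P)$ by a Lipschitz function of $a$, then center and rescale it. This gives a bounded Lipschitz $g$ with
$$\mathbb Eg=0,\qquad\mathbb E[gX(q_\star)]=1,\qquad\mathbb Eg^2\le(1+\epsilon)/\sigma^2.$$
Let $dP_h=(1+hg)\,dP$ for $|h|\le h_0$. For small $h_0$ these laws satisfy (S) uniformly, so (10) and (14) hold with common $\omega$, $K$ and constants. The quantities $p_{\star,h}$, $m_h$ and $\gamma_h$ are Lipschitz in $h$. The function $G_h(p)$ has a Lipschitz gradient in $(h,p)$ near $(0,p_\star)$. We take $h_0$, $\omega$ and $1/K$ small in terms of $\epsilon$ and $g$.

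Draw $h$ from a smooth prior that vanishes at $\pm h_0$ and has finite Fisher information $I_0$. Fix $t$. Given the history, the next rule $A$ does not depend on $h$. Put
$$p_h=p_{\star,h}-y_{t,h},\qquad d(h)=\mathbb E_{P_h}[aA]-G_h(p_h).$$

For $|x|$ below a small constant depending on $\epsilon$,
$$0\le L_h(A,p_h+x)\le L_t+x\,d(h)+(1+\epsilon)mx^2/2.$$
Let $\bar d$ be $d$ clipped to a sufficiently small interval $[-c_1,c_1]$. Taking $x=-\bar d/((1+\epsilon)m)$ gives
$$\bar d^{\,2}\le2(1+\epsilon)mL_t. \tag{15}$$

Next, $d'(h)=\mathbb E_P[gaA]-\frac{d}{dh}G_h(p_h)$ almost everywhere. By (8), the first term is $1+O(\sqrt{L_t}+h_0+|y_{t,h}|)$. Since $G_h(p_{\star,h})\equiv0$, the second is $O(|y_{t,h}|+|\partial_hy_{t,h}|)=O(\omega+1/K)$. Therefore
$$\partial_h\bar d\ge1-\epsilon-C\sqrt{L_t}.$$
This also holds where clipping is active, because (15) bounds $L_t$ from below there.

We now use the van Trees argument [8]. Integrate by parts in $h$ under the joint law of $h$ and the history, and apply Cauchy–Schwarz. One item has Fisher information at most $(1+2\epsilon)/\sigma^2$, so
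$$(\mathbb E\,\partial_h\bar d)^2\le\mathbb E\bar d^{\,2}\,\big(I_0+(1+2\epsilon)t/\sigma^2\big).$$
Either $C\sqrt{\mathbb EL_t}\ge\epsilon$, or the left side is at least $(1-2\epsilon)^2$. Using (15) in the second case, both cases give
$$\mathbb EL_t\ge(1-O(\epsilon))\frac{\gamma}{2t}$$
for all $t$ beyond a constant. Average (14) and (10) over the prior, sum over $t$, and rescale $\epsilon$. This proves Theorem 5.4(b). ∎

## Appendix D. Proof of Theorem 5.5

Recall that $b^{1+1/\beta}=\sqrt T$. Put $\ell_t=(1-A_t)(r_t-a_t/\bar q)\ge0$ and $\mathcal L=\mathbb E\sum_t\ell_t$. Then $\mathcal L=\mathbb E\int_0^{\bar q}R_T(q)q^{-2}dq$. Kac's formula and (3) give
$$\mathbb E\int_0^{\bar q}M_T(q)\frac{dq}{q^2}\le C\sum_{k\le T}k^{-1/2-1/(2\beta)}=o(b),$$
because $(\beta-1)/(2\beta)<\beta/(2\beta+2)$. By Theorem 5.1,
$$\mathrm{Reg}_T=\mathcal L+\mathbb EZ(\bar q)/\bar q+o(b). \tag{16}$$

### D.1 Upper bound

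Take $K\ge2/(\beta|\mu(0)|)$, so that the gates of Rule C exist. Also take $K\ge2$ large enough that $(1-1/K)^{-1-1/\beta}\le2$.

Rejections occur only when $Y\le b+1$. Applying (4) at the last one gives $Z(\bar q)\le b+1$. Since $\mathbb Ea=0$,
$$\sum_{t<T}\mathbb Eu=\mathbb EB_T=\mathbb ER_T(\bar q)\le C\sqrt T.$$

When $Y\le b+1$, we have $u\ge2/(\beta Y)$. By (C), also $\mathbb E_t\ell\le Cu^{1+1/\beta}\le CY^{-1-1/\beta}$. Let $\Psi\ge0$ vanish on $[b,\infty)$ and satisfy $\Psi'(y)=-\beta(y^{-1/\beta}-b^{-1/\beta})^+$. For $Y\le b+1$, Taylor's formula gives
$$\mathbb E_t\Delta\Psi(Y)\le\Psi'(Y)u+Y^{-1-1/\beta}\le-Y^{-1-1/\beta}+\beta b^{-1/\beta}u.$$
For larger $Y$, each of $\Delta\Psi$, $u$ and $\ell$ is zero. Since $\Psi(K)\le\beta b$, summing gives $\mathcal L\le C(b+b^{-1/\beta}\sqrt T)=O(b)$. Now apply (16). ∎

### D.2 Lower bound

Fix any policy. Write $S=S(\bar q)$, let $\tau$ be its last record, and put $k=\lceil b^2\rceil=o(T)$. Call a record $t\le T/2$ *low* if $B_t\le b$. Let $t_1$ be the first low record, and let $t_{i+1}$ be the first one at or after $t_i+k$. These are stopping times. Let $N$ be their number.

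Feasibility forces the policy to reject cost at least $(S_{t_i+k}-S_{t_i}-b)^+$ during the window $(t_i,t_i+k]$. By the central limit theorem, this has conditional mean at least $cb$.

By (C), the items in the window with $s>0$ and $1/s-1/\bar q\le x$ have expected total cost at most $Ckx^\beta$. Choose $x=c'b^{-1/\beta}$ so that this is at most $cb/2$. Every other rejected item has $\ell\ge xa$. So each window has conditional expected loss at least $c''b^{1-1/\beta}$. The windows are disjoint, and hence
$$\mathbb EN\le Cb^{1/\beta-1}\mathcal L.$$

Every low record lies in some interval $[t_i,t_i+k)$. By (2) and the strong Markov property, each such interval contains at most $C\sqrt k\le Cb$ records in conditional expectation. Using (2) again,
$$\mathbb P(\tau\le T/2,\ B_\tau\le b)\le\frac{Cb\,\mathbb EN}{\sqrt T}\le\frac{C\mathcal L}b.$$
Since $\mathbb P(\tau\le T/2)\to1/2$, either $\mathcal L\ge cb$ or $\mathbb P(B_\tau>b)\ge1/4$. In the second case, (4) gives $\mathbb EZ(\bar q)\ge\mathbb EB_\tau\ge b/4$. In both cases (16) yields $\mathrm{Reg}_T\ge cb$. ∎
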